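# HOW FEW STATIONS SUFFICE FOR EFFICIENT INTERPOLATION OF A SMOOTH RANDOM FIELD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

It is usually cheaper to add measurements at a monitoring station than to build a new station. We determine how far this substitution can go before measurements are wasted. An isotropic random field, with decreasing spectral density $\varphi(|\xi|)$, is interpolated over a cube in $\mathbb R^d$ from exact measurements. For a required mean squared error $\eta$, let $R$ be the frequency above which the spectrum has mass $\eta$, let $N$ be the corresponding Nyquist number of measurements, and let $\ell=-\varphi'(R)/\varphi(R)$. No linear method reaches $\eta$ with fewer than $N$ measurements.

We assume that $\varphi$ decays regularly, that $R\ell\to\infty$, and that $\log(1/\eta)=o(N^{1/d})$. When the decay is at most exponential, we prove that $(1+o(1))N$ measurements grouped around stations can reach $\eta$ if and only if the mean spacing of the stations is $o(\ell)$. Sufficiency also holds for faster decay, and it is obtained by reading the same derivatives at every station. For faster decay we prove the converse for derivative readings at well spread stations. The main tool is a sampling theorem, near the critical density, that holds for all orders of derivatives at once.

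Key words: Best linear unbiased predictor, network design, clustered measurements, derivative sampling, Nyquist density.

## 1. Introduction and summary:

The cost of mapping a pollutant or a geological variable depends on two numbers: how many measurements are taken, and at how many stations. Cabannes (1980) showed that neighbouring measurements of a differentiable field are not redundant, since together they measure a derivative. He proposed to improve a network by taking three measurements at each station instead of building new stations. This raises two questions. Can such measurements be worth as much as freely placed ones? If so, how many can a station take before they lose that value?

Let the field have variance 1 and spectral density $\varphi(|\xi|)$, with $\varphi$ non-increasing. Let the region be a cube of side $L$, and let $\eta$ be the required mean squared error. With $v_d$ the volume of the unit ball, define

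$$\int_{|\xi|>R}\varphi(|\xi|)\,d\xi=\eta,\qquad N=v_d\Big(\frac{RL}{2\pi}\Big)^d,\qquad \ell=-\frac{\varphi'(R)}{\varphi(R)},\qquad \nu=R\ell. \tag{1.1}$$

At least $N$ measurements are always needed. The number $\nu$ measures the smoothness of the field at the required accuracy. We take $\nu\to\infty$ and $\log(1/\eta)=o(RL)$, under the regularity condition (H1) of Section 4.

Suppose that the measurements are grouped around $n$ stations, each within a small fixed fraction of the mean spacing $s=Ln^{-1/d}$ from a station. If $\varphi$ decays at most exponentially (condition (H2)), we prove that

$$(1+o(1))N\ \text{ measurements can suffice}\iff s/\ell\to0\iff n\gg N/\nu^d. \tag{1.2}$$

For example, take $\varphi(r)$ proportional to $\exp(-r^\alpha)$, $0<\alpha<1$, on a fixed cube. The critical number of stations is then of order $N^{1-\alpha}$.

The negative half of (1.2) allows any positions of the stations and any arrangement of the measurements within the groups. The positive half uses the same arbitrarily tight pattern at every station, which in the limit reads the derivatives up to an order $k=o(\nu)$. This half does not need (H2), so it covers the Gaussian covariance on large regions. Without (H2) we prove that $k=o(\nu)$ is also necessary, provided the stations are well spread.

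Section 2 presents the model and proves the sampling theorem. Section 3 gives two lower bounds. Section 4 combines these results, with rates, and discusses network design.

Prediction from derivatives was developed by Morris, Mitchell and Ylvisaker (1993). Crary and Stormann (2015) found coalescing points in numerically optimal designs. Necessary sampling densities are due to Landau (1967) and, with derivatives, to Gröchenig and Razafinjatovo (1996). They are known to be sharp for values alone (see Matei and Meyer, 2010) and, with derivatives, on the line (see Gröchenig, Romero and Stöckler, 2020).

In several dimensions the closest result is that of Adcock, Gataric and Hansen (2017). For large $k$ they obtain stable sampling from every network whose covering radius is below about $(k+1)/(eR)$. In the plane this asks for at least about $2e^2\approx15$ times the necessary density. Our Theorem 2.2 brings the factor arbitrarily close to 1, for almost every periodic network with enough stations per period.

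For bounded $k$, the question of uniqueness at generic points was settled in large degree by Alexander and Hirschowitz (2000). Our Lemma 2.3(a) uses a degeneration known in algebraic geometry (Draisma, 2008; Ito, 2014). Lemma 2.4 adapts an idea of Bombieri (1970) and Demailly (1992). In complex analysis, the positive half of (1.2) has a relative in the work of Nivoche (2004) on approximation by finitely many complex poles.

## 2. The model; the least number of measurements; and a sampling theorem:

We make the following assumptions:

1) The field $\{Z(x),\,x\in\mathbb R^d\}$ has an unknown constant mean and variance 1. Its spectral density is $f(\xi)=\varphi(|\xi|)$, where $\varphi$ is positive, non-increasing and continuously differentiable on $(0,\infty)$.

2) Measurements are exact, and may be taken inside or outside the region $A=[0,L]^d$.

3) The predictor $\hat Z$ is the best linear unbiased one, and the criterion is
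$$t=L^{-d}\int_A \operatorname{Var}(\hat Z(x)-Z(x))\,dx .$$

A *network of order $k$* reads at each station the $m_k=\binom{k+d}{d}$ derivatives $\partial^\alpha Z$, $|\alpha|\le k$, assumed to exist in quadratic mean. At a station $x$ these are limits, as $\tau\to0$, of finite differences of the $m_k$ measurements $Z(x+\tau\alpha)$, $|\alpha|\le k$. Substituting the differences in the predictor preserves unbiasedness. Hence any strict bound $t<\eta$ reached by a network of order $k$ is also reached by sufficiently tight clusters of $m_k$ ordinary measurements.

We write $e_\xi(x)=e^{i\xi\cdot x}$ and $\|u\|^2=L^{-d}\int_A|u|^2$. The positive constants $c,C$ may change from line to line, and depend only on $d$ unless we say otherwise. For $M$ linear readings $Y_1,\dots,Y_M$, define $R_M$ by $M=v_d(R_ML/2\pi)^d$. If $\hat Z=\sum\lambda_jY_j(Z)$ and $Tu=u-\sum\lambda_jY_j(u)$, the spectral representation gives

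$$t=\int\|Te_\xi\|^2f(\xi)\,d\xi. \tag{2.1}$$

The first result is classical.

**Proposition 2.1:** *Any $M$ linear readings give $t\ge\int_{|\xi|>R_M}f$. Thus $t\le\eta$ implies $M\ge N$.*

**Proof:** Let $\Pi$ be the orthogonal projection on the span of the functions $\lambda_j$. Then $\|Te_\xi\|^2\ge1-\|\Pi e_\xi\|^2$. The function $\|\Pi e_\xi\|^2$ is at most 1, and by Plancherel's theorem its integral is at most $M(2\pi/L)^d=v_dR_M^d$. Since $\varphi$ is non-increasing, its integral against $f$ is at most $\int_{|\xi|\le R_M}f$. Q.E.D.

Now consider a periodic network $\Lambda=\{x_1,\dots,x_n\}+2\pi\mathbb Z^d$. At order $k$ its Nyquist radius $r_k$ is given by $v_dr_k^d=nm_k$. Let $\mathcal T(\rho)$ be the span of the $e_\beta$ with $\beta\in\mathbb Z^d$ and $|\beta|\le\rho$. Put

$$\|u\|_\infty=\sup_{\mathbb R^d}|u|,\qquad J_k(u)=\max_{i\le n,\ |\alpha|\le k}\frac{|\partial^\alpha u(x_i)|}{\alpha!}.$$

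**Theorem 2.2:** (Sampling theorem) *Let $0<\varepsilon\le1/4$ and $n\ge C\varepsilon^{-d(d+1)}$. For almost every $(x_1,\dots,x_n)$ there is a number $B\ge1$ such that*

$$\|u\|_\infty\le e^{B(k+1)}J_k(u)\qquad\text{for all }k\ge0\text{ and all }u\in\mathcal T((1-\varepsilon)r_k). \tag{2.2}$$

*Moreover, any configuration can be moved by at most $1/n$ in each coordinate so that (2.2) holds with $B\le n^C$.*

We need two lemmas. Write $z=(e^{ix^{(1)}},\dots,e^{ix^{(d)}})$, so that trigonometric polynomials in $x$ are Laurent polynomials in $z$. Up to powers of $\sqrt{-1}$, the readings of order at most $k$ on $\mathcal T(\rho)$ have the matrix

$$\mathbf M(k,\rho)=\big(\beta^\alpha z_i^\beta\big),$$

with rows indexed by $(i,\alpha)$ and columns by $\beta$. Its minors are Laurent polynomials in $z_1,\dots,z_n$ with integer coefficients. We call the matrix *generically injective* if some minor using all the columns is not identically zero.

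**Lemma 2.3:**

*(a) If $n\ge d!\,v_d(\rho+\sqrt d)^d$, then $\mathbf M(q,q\rho)$ is generically injective for every $q\ge1$.*

*(b) If $n\ge\dim\mathcal T(\rho)/m_k+k(2\rho+1)^{d-1}$, then $\mathbf M(k,\rho)$ is generically injective.*

**Proof:** (a) The ball of radius $\rho$ lies in a union $U$ of at most $n/d!$ closed unit lattice cubes. The hyperplanes $y_a=j$ and $y_a-y_b=j$, $j\in\mathbb Z$, cut $U$ into at most $n$ unimodular simplices $\Delta_i$. Let $g$ be the sum of the functions $|y_a-j|$ and $|y_a-y_b-j|$ over the hyperplanes that meet $U$. On $\Delta_i$ it equals an affine function $g_i(y)=w_i\cdot y+c_i$, and $g>g_i$ outside $\Delta_i$.

Use one point for each simplex, namely $z_i=(\tau^{w_{i1}},\dots,\tau^{w_{id}})$. Multiply row $(i,\alpha)$ by $\tau^{qc_i}$ and column $\beta$ by $\tau^{-qg(\beta/q)}$. The entries become $\beta^\alpha\tau^{-q(g-g_i)(\beta/q)}$. As $\tau\to\infty$ they tend to $\beta^\alpha$ if $\beta\in q\Delta_i$, and to 0 otherwise.

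Polynomials of degree at most $q$ interpolate arbitrary data on the lattice points of $q\Delta_i$. So a vector in the kernel of the limit matrix vanishes on every $q\Delta_i$, and is zero. The matrix is therefore injective for large $\tau$.

(b) Let $W\subset\mathcal T(\rho)$ be a subspace whose readings have rank less than $m_k$ at every point. Linear algebra over the field of rational functions gives Laurent polynomials $a_\alpha$, not all zero, with
$$\sum_{|\alpha|\le k}a_\alpha(z)(z\partial_z)^\alpha u=0\qquad(u\in W).$$
Let $\gamma$ be the lexicographically largest exponent occurring in the $a_\alpha$, and let $a_{\alpha\gamma}$ be its coefficients. If $\beta$ is the largest exponent of a nonzero $u\in W$, the coefficient of $z^{\gamma+\beta}$ shows that $\sum_\alpha a_{\alpha\gamma}\beta^\alpha=0$.

There are $\dim W$ distinct such exponents $\beta$. A nonzero polynomial of degree at most $k$ has at most $k(2\rho+1)^{d-1}$ integer zeros in $[-\rho,\rho]^d$. Hence $\dim W\le k(2\rho+1)^{d-1}$.

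Now choose the points one at a time. While the kernel has dimension above this bound, a new point can lower the dimension by $m_k$. Afterwards each new point can lower it by at least one. Q.E.D.

The second lemma passes from a single order to all orders. It uses the case of a point in the extension theorem of Ohsawa and Takegoshi (1987), in the weighted form of Ohsawa (1988):

*If $\Omega\subset\mathbb C^d$ is pseudoconvex, $\psi$ is plurisubharmonic on $\Omega$, and $\psi(z_0)=0$, then there is a holomorphic $g$ on $\Omega$ with $g(z_0)=1$ and*
$$\int_\Omega|g|^2e^{-\psi}(1+|z-z_0|^2)^{-d-1}\le C.$$

**Lemma 2.4:** *Let $q\ge1$ be an integer, and let $\rho\ge1$, $K\ge1$. Suppose that $\|g\|_\infty\le KJ_q(g)$ for all $g\in\mathcal T((q+d+1)\rho+3d)$. Then for every $k\ge1$,*
$$\|u\|_\infty\le(Ke^{Cq\rho})^kJ_k(u),\qquad u\in\mathcal T(k\rho).$$

**Proof:** Let $\|u\|_\infty=|u(x_0)|=1$. Bernstein's inequality gives $|u(x)|\le e^{k\rho|\operatorname{Im}x|}$ on $\mathbb C^d$. Suppose that $J_k(u)\le r^k$ for some $0<r\le1/2$. It suffices to show that $r\ge(Ke^{Cq\rho})^{-1}$.

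Let $D_i$ be the polydisc of radius $r$ about $x_i$. On $D_i$ the Taylor polynomial of degree $k$ of $u$ is at most $2^dr^k$ in modulus. By Cauchy's inequalities the remainder is at most $e^{k\rho\sqrt d}r^k$. Therefore

$$|u|^{1/k}\le e^{C\rho}r\quad\text{on }D_i. \tag{2.3}$$

Put $p=q+d+1$. Apply the extension theorem on $(\mathbb C\setminus\{0\})^d$, with $\psi=(2p/k)\log|u|$, at the point corresponding to $x_0$. In the variable $x$ we obtain a periodic entire function $g$ with $g(x_0)=1$ and

$$\int_{(\mathbb C/2\pi\mathbb Z)^d}|g|^2\,|u|^{-2p/k}\,e^{-6d|\operatorname{Im}x|}\le C. \tag{2.4}$$

The mean value inequality on unit polydiscs shows that $|g(x)|e^{-(p\rho+3d)|\operatorname{Im}x|}$ is bounded. Shifting the contour in its Fourier coefficients gives $g\in\mathcal T(p\rho+3d)$.

By (2.3) and (2.4), $\int_{D_i}|g|^2\le C(e^{C\rho}r)^{2p}$. The monomials $(x-x_i)^\alpha$ are orthogonal on $D_i$, so for $|\alpha|\le q$
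$$|\partial^\alpha g(x_i)|/\alpha!\le C(q+1)^{d/2}(e^{C\rho}r)^p\,r^{-q-d}\le e^{Cq\rho}r .$$
Thus $1\le\|g\|_\infty\le Ke^{Cq\rho}r$. Q.E.D.

**Proof of Theorem 2.2:** Put
$$\rho_0=\Big(\frac n{d!\,v_d}\Big)^{1/d},\qquad\rho=(1-\varepsilon/2)\rho_0,\qquad q=\lceil4(d+1)/\varepsilon\rceil .$$
Then $\rho_0\le r_k\le(k+d)\rho_0$. The assumption on $n$ makes $\rho_0$ larger than any prescribed constant times $q^d/\varepsilon$. In particular $\rho_0\ge16d/\varepsilon$, which gives

$$(q+d+1)\rho+3d\le q(\rho_0-\sqrt d). \tag{2.5}$$

By Lemma 2.3(a), the matrix $\mathbf M(q,q(\rho_0-\sqrt d))$ is generically injective. For $k<q$ we have
$$\dim\mathcal T((1-\varepsilon)r_k)\le(1-\varepsilon/2)nm_k,\qquad k(2r_k+1)^{d-1}\le Cq^d\rho_0^{d-1}\le\varepsilon n/2 .$$
So by Lemma 2.3(b) the matrices $\mathbf M(k,(1-\varepsilon)r_k)$, $k<q$, are generically injective too.

Choose a nonzero maximal minor of each of these $q+1$ matrices, and let $P$ be their product. It is a nonzero trigonometric polynomial in $x_1,\dots,x_n$, so $P\ne0$ almost everywhere. Where $P\ne0$, Cramer's rule gives (2.2) for $k<q$. By (2.5) it also gives the hypothesis of Lemma 2.4. For $k\ge q$ we have $(1-\varepsilon)r_k\le k\rho$, and that lemma gives (2.2).

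For the last assertion, note that the matrices have at most $n^C$ columns, and entries at most $\exp(n^C)$ at real configurations. So all minors are at most $\exp(n^C)$ there, and $P$ has degree at most $n^C$ in each of its $nd$ variables. Since $P$ has integer coefficients, $\sup|P|\ge1$.

On an interval of length $1/n$, a trigonometric polynomial of degree $\Delta$ in one variable attains at least $(c/n)^{2\Delta}$ times its supremum, by Lagrange interpolation. Applying this in each variable, we find $|P|\ge\exp(-n^C)$ at some configuration within $1/n$ of the given one. There each chosen minor is at least $\exp(-n^C)$. Cramer's rule and Lemma 2.4 then give $B\le n^C$. Q.E.D.

The next theorem converts (2.2) into a bound on the prediction error.

**Theorem 2.5:** *Let $\varepsilon$ and $n$ be as in Theorem 2.2, and let $\Lambda$ satisfy (2.2). Let $k\ge0$, $r=(1-2\varepsilon)r_k$ and $D\ge2\pi$, and suppose that $Z$ has derivatives of order $k$. For every $x$, the readings of order at most $k$ at the stations of $\Lambda$ in $x+[-D,D]^d$ give*

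$$\operatorname{Var}(\hat Z(x)-Z(x))\le e^{C(B+n)(k+1)}\Big\{\int_{|\xi|>r}\Big(\frac{|\xi|}r\Big)^{2k}f(\xi)\,d\xi+e^{-c\varepsilon rD}\Big\}. \tag{2.6}$$

**Proof:** Write $E$ for any factor of the form $e^{C(B+n)(k+1)}$, and note that $e^{Cr_k}\le E$. By (2.2) and the Hahn–Banach theorem there are real weights with $\sum|c_{i\alpha}|\le E$ and
$$u(x)=\sum_{i,\alpha}c_{i\alpha}\,\partial^\alpha u(x_i)/\alpha!,\qquad u\in\mathcal T((1-\varepsilon)r_k).$$

Put $a=\varepsilon r_k/\sqrt d\ge16$ and $p=\lfloor aD/4e\rfloor$. With $\operatorname{sinc}y=(\sin y)/y$, let
$$\psi(y)=\prod_{j=1}^d\operatorname{sinc}^2(y_j/2)\,\operatorname{sinc}^p(ay_j/2p).$$
The spectrum of $\psi$ lies in $\{|\xi|\le\varepsilon r_k\}$. Also $\psi(0)=1$, and $\psi$ vanishes on the rest of $2\pi\mathbb Z^d$. Cauchy's inequalities on unit circles give
$$|\partial^\alpha\psi(y)|/\alpha!\le E\prod_j(1+|y_j|)^{-2},$$
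with an extra factor $e^{-p}$ when some $|y_j|>D$.

Define
$$\mathcal Lu=\sum_{i,\alpha}\sum_{j\in\mathbb Z^d}\frac{c_{i\alpha}}{\alpha!}\,\partial^\alpha[\psi(\cdot-x)u](x_i+2\pi j)=\sum_{y\in\Lambda}\sum_{|\beta|\le k}w_{y\beta}\frac{\partial^\beta u(y)}{\beta!}.$$
By Leibniz's rule $\sum|w_{y\beta}|\le E$. The stations outside $x+[-D,D]^d$ contribute at most $Ee^{-p}$ to this sum.

If $|\xi|\le r$, the periodization of $\psi(\cdot-x)e_\xi$ belongs to $\mathcal T((1-\varepsilon)r_k)$ and equals $e_\xi(x)$ at $x$. Hence $\mathcal Le_\xi=e_\xi(x)$.

Discard the outside stations, and change the weight of one remaining value so that constants are again reproduced. This change is at most $Ee^{-p}$. Since $|\xi^\beta|/\beta!\le e^{dr}\max(1,|\xi|/r)^k$, the resulting unbiased predictor has error on $e_\xi$ at most $Ee^{-p}$ for $|\xi|\le r$, and at most $E(|\xi|/r)^k$ otherwise. Square and integrate against $f$. Q.E.D.

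## 3. The loss caused by grouping the measurements; two lower bounds:

Both bounds start from the same decomposition. For $\zeta\in[0,2\pi/L)^d$ put $\Gamma=\zeta+(2\pi/L)\mathbb Z^d$. By (2.1),

$$t=\int_{[0,2\pi/L)^d}\ \sum_{\xi\in\Gamma}f(\xi)\|Te_\xi\|^2\,d\zeta. \tag{3.1}$$

We shall bound the sum for each $\zeta$. The $e_\xi$, $\xi\in\Gamma$, are orthonormal, and any sum $u=\sum_\Gamma\hat u(\xi)e_\xi$ has $L$-periodic modulus. For a positive weight $w$ put $\|u\|_w^2=\sum|\hat u|^2/w$. Then $\sum_\Gamma w\|Te_\xi\|^2$ is the squared Hilbert–Schmidt norm of $T$ with respect to $\|\cdot\|_w$. Since $Tu=u$ when all readings of $u$ vanish,

$$\sum_{\xi\in\Gamma}w(\xi)\|Te_\xi\|^2\ge\sum_l\|u_l\|^2 \tag{3.2}$$

for every $\|\cdot\|_w$-orthonormal family $(u_l)$ with vanishing readings.

**Lemma 3.1:** *There is a constant $C_1\ge1$ with the following property. Let $L\ge1$, $h\ge1$ and $q\ge C_1h$. Let the points of $X\subset A$ be at mutual distances at least 1, and put $S=X+[-h,h]^d+L\mathbb Z^d$. If $u$ has frequencies in $\Gamma\cap\{|\xi|\le2\}$ and its derivatives of order at most $q$ vanish on $X$, then $\|u1_S\|\le e^{-q}\|u\|$.*

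**Proof:** We have $\|\partial^\alpha u\|\le2^{|\alpha|}\|u\|$. Sobolev's inequality on unit balls then gives $\sum_{x\in X}|\partial^\alpha u(x)|^2\le CL^d4^{|\alpha|}\|u\|^2$. For $y\in[-h,h]^d$ and $C_1$ large, Taylor's series yields
$$\Big(\sum_{x\in X}|u(x+y)|^2\Big)^{1/2}\le CL^{d/2}\|u\|\sum_{j>q}\frac{(2dh)^j}{j!}\le CL^{d/2}e^{-2q}\|u\| .$$
Square and integrate over $y$. For $C_1$ large, $C^2(2h)^de^{-4q}\le e^{-2q}$. Q.E.D.

We say that measurement points are *grouped around $n$ stations* if each lies within distance $\sigma_0s$ of one of $n$ points of $\mathbb R^d$. Here $s=Ln^{-1/d}$, and $\sigma_0>0$ is a small constant, depending only on $d$, which is fixed in the next proof.

**Theorem 3.2:** *Let $M$ point measurements be grouped around $n$ stations. Suppose that $|\varphi'/\varphi|\le\lambda$ on $[R_M/2,\infty)$. If*
$$\frac C{sR_M}\le\delta\le c\min\Big(1,\frac s\lambda\Big),$$
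*then $t\ge v_d\,\delta R_M^d\,\varphi((1-\delta)R_M)$.*

**Proof:** Rescale so that $R_M=1$, and put $w=\min(1,f/\varphi(1-\delta))$. By (3.1) it suffices to show that $\sum_\Gamma w\|Te_\xi\|^2\ge\delta M$. Suppose the contrary. We shall estimate in two ways the determinant of a multiplication operator.

Let $H$ be the Hilbert space with norm $\|\cdot\|_w$. Point evaluations are continuous on $H$, since $\sum_\Gamma w<\infty$. Let $H_0$ be the subspace of functions vanishing at the measurement points, and write $[u]$ for the class of $u$ in $H/H_0$. The dimension $M'\le M$ of this quotient is the number of measurement points that are distinct modulo $L\mathbb Z^d$.

Let $V$ be the span of the $e_\xi$ with $\xi\in\Gamma$ and $|\xi|\le1-2\delta$. The two norms agree on $V$. Since $\delta L\ge\delta s$ is large, $\dim V\ge(1-C\delta)M$. By (3.2), the compression to $V$ of the orthogonal projection on $H_0$ has trace less than $\delta M$. So at most $2\delta M$ of its eigenvalues exceed $1/2$, and there is a subspace $V_1\subset V$ with

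$$\dim V_1\ge(1-C\delta)M,\qquad\|[u]\|^2\ge\tfrac12\|u\|^2\quad(u\in V_1). \tag{3.3}$$

In particular $M'\ge(1-C\delta)M$.

Put $h=4\sigma_0s$; the assumptions allow us to take $h\ge1$. Let $S$ and $S'$ be the $L$-periodic unions of the cubes of half-sides $h$ and $h/2$ about the stations. Reduce the stations into $A$, and let $X$ be a maximal subset with mutual distances at least 1.

Let $V_2$ consist of the functions in $V_1$ whose derivatives of order at most $\lceil2C_1h\rceil$ vanish on $X$. Its codimension in $V_1$ is at most $Cnh^d\le C\sigma_0^dM$. We fix $\sigma_0$ so that this is at most $M/10$. Lemma 3.1, with $2h$ in place of $h$, gives $\|u1_S\|\le e^{-h}\|u\|$ on $V_2$.

Take a probability density with at least $3/4$ of its mass in $[-h/4,h/4]^d$ and with spectrum in $\{|\xi|\le C_2/h\}$, where $C_2\ge1$ depends only on $d$. Let $g_0$ be $e$ times its convolution with $1_{S'}$. Put $j=\lfloor\delta h/C_2\rfloor$ and $g=g_0^j$. Then $g$ is $L$-periodic with frequencies at most $\delta$, and
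$$0\le g\le e^j\ \text{everywhere},\qquad g\le1\ \text{off }S,\qquad g\ge e^{j/2}\ \text{at the measurement points}.$$

The function $\log w$ is $\lambda$-Lipschitz. Split $u\in H$ into frequency shells of width $\delta$. Multiplication by $g$ carries each shell into itself and its two neighbours, so $\|gu\|_w\le3e^{j+2\delta\lambda}\|u\|_w$. It also preserves $H_0$, and so induces an operator $G$ on $H/H_0$. The eigenvalues of $G$ are the values of $g$ at the $M'$ points. Hence

$$|\det G|\ge e^{jM'/2}. \tag{3.4}$$

On the other hand, choose an orthonormal basis adapted to $[V_2]\subset[V_1]\subset H/H_0$. For $u\in V$ the frequencies of $gu$ lie where $w=1$, so $\|gu\|_w=\|gu\|$. On $V_2$ we have $\|gu\|\le\|u\|+e^j\|u1_S\|\le2\|u\|$. By (3.3), the images of the basis vectors under $G$ have norm at most:

a) $3$, for those in $[V_2]$;

b) $3e^j$, for the at most $M/10$ others in $[V_1]$;

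c) $3e^{j+2\delta\lambda}$, for the at most $C\delta M$ remaining ones.

Hadamard's inequality and (3.4) now give
$$(1-C\delta)\frac j2\le\log3+\frac j{10}+C\delta(j+2\delta\lambda).$$
For small $\delta$ this implies $j\le4\log3+C\delta^2\lambda$. But $j\ge4\sigma_0\delta s/C_2-1$. This is a contradiction when $\delta s$ is large and $\delta\lambda/s$ is small. Q.E.D.

The Gaussian density has no global bound on $|\varphi'/\varphi|$. The second theorem needs none, but it restricts the network. For $0<\sigma\le1/2$, we call $n$ stations *$\sigma$-spread* if at least $\sigma n$ of them lie in $A$ at mutual distances at least $\sigma s$. Put $\kappa=(d+1)/2$.

**Theorem 3.3:** *Consider a $\sigma$-spread network of order $k$, with $M=nm_k$ readings. If $0<\delta\le1$ and $\delta^\kappa k\ge C$, then*
$$t\ge c\,\delta^\kappa R_M^d\,\min\big\{\varphi((1-c\delta^\kappa)R_M),\ e^{ck}\varphi((1+\delta)R_M)\big\},$$
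*where $c,C$ depend only on $d$ and $\sigma$.*

**Proof:** Rescale so that $R_M=1$. Then $s=2\pi(m_k/v_d)^{1/d}$ is comparable to $k$. Apply Lemma 3.1 to the separated stations, with $q=k$ and $h$ a small multiple of $k$, so that the cubes about these stations are disjoint. The set $S$ fills a fraction at least $2\gamma$ of $A$, where $\gamma>0$ depends only on $d$ and $\sigma$.

Let $\varepsilon=c_1\delta^\kappa$, with $c_1$ small. Let $\Gamma_0=\Gamma\cap\{|\xi|\le1-\varepsilon\}$, and let $\Gamma_1$ be the part of $\Gamma$ in the box
$$1+\delta/4\le\xi_1\le1+\delta/2,\qquad|\xi_i|\le\sqrt{\delta/d}\quad(i\ge2).$$
This box lies in $\{|\xi|\le1+\delta\}$. Since $\delta^\kappa L\ge\delta^\kappa s$ is large, we have $|\Gamma_0|\ge(1-2d\varepsilon)M$ and $|\Gamma_1|\ge c\delta^\kappa M$.

Let $W_0$ be the space of functions $u=u_0+u_1$, with $u_i$ having frequencies in $\Gamma_i$, all of whose readings vanish. Then $\dim W_0\ge|\Gamma_1|-2d\varepsilon M$. For $u\in W_0$ and $y=2\gamma k/\delta$, put
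$$U=\sum_\xi\hat u(\xi)\,e^{-(1+\delta/2-\xi_1)y}e_\xi=U_0+U_1,$$
split in the same way. Then

$$\|U_0\|\le e^{-\gamma k}\|u\|,\qquad\|u_1\|\le e^{\gamma k/2}\|U_1\|. \tag{3.5}$$

Let $\mathbf e$ be the first coordinate vector. For real $x$, the function $z\mapsto e^{-i(1+\delta/2)z}u(x+z\mathbf e)$ is bounded and holomorphic in the lower half-plane. Its value at $-iy$ is $U(x)$. Let $P_y$ denote convolution with the Poisson kernel in the first coordinate, and put $\omega=P_y1_S$. Subharmonicity and Jensen's inequality give
$$|U|^2e^{2k\omega}\le\exp P_y\log\big(|u|^2e^{2k1_S}\big)\le P_y\big(|u|^2e^{2k1_S}\big).$$
By Lemma 3.1 the mean of the right side over $A$ is at most $2\|u\|^2$.

Since $\omega\le1$ has mean at least $2\gamma$, the set $S^*=\{\omega\ge\gamma\}$ fills a fraction at least $\gamma$ of $A$. Using (3.5) we obtain

$$\|U_11_{S^*}\|\le3e^{-\gamma k}\|u\|. \tag{3.6}$$

On the functions with frequencies in $\Gamma_1$, the quadratic form $g\mapsto\|g1_{S^*}\|^2$ has eigenvalues in $[0,1]$ and trace at least $\gamma|\Gamma_1|$. So at least $\gamma|\Gamma_1|/2$ eigenvalues are at least $\gamma/2$. Let $W$ consist of the $u\in W_0$ for which $U_1$ lies in the span of the corresponding eigenvectors. For $c_1$ small,
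$$\dim W\ge\gamma|\Gamma_1|/2-2d\varepsilon M\ge c\delta^\kappa M .$$

On $W$, (3.5) and (3.6) give $\|u_1\|^2\le(18/\gamma)e^{-\gamma k}\|u\|^2$. Therefore
$$\|u\|_f^2\le\Big\{\frac1{\varphi(1-\varepsilon)}+\frac{18e^{-\gamma k}}{\gamma\,\varphi(1+\delta)}\Big\}\|u\|^2 .$$
Apply (3.2) with $w=f$ to a $\|\cdot\|_f$-orthonormal basis of $W$, and then use (3.1). Q.E.D.

## 4. Application to network design:

Fix $\eta\in(0,1)$, and take $R,N,\ell,\nu$ from (1.1), with $\nu>0$. Put $\ell(r)=-\varphi'(r)/\varphi(r)$ and $\chi=\log(1/\eta)/(RL)$. For a constant $b\ge1$ we use two conditions:

(H1) $\ r\ell(r)\ge\nu/b$ for all $r\ge R/2$, and $\ell(r)\le b\ell$ for $R/2\le r\le2R$.

(H2) $\ \ell(r)\le b\ell$ for all $r\ge R/2$.

**Theorem 4.1:** *Assume (H1). There are constants $c,C$, depending only on $d$, $b$ and, in (c), on $\sigma$, with the following properties.*

*(a) If $\theta=(k+1)/\nu+\chi\le c$, there is a $\frac12$-spread network of order $k$ with at most $(1+C\theta^c)N$ readings for which $\operatorname{Var}(\hat Z(x)-Z(x))<\eta$ at every $x\in A$.*

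*(b) Assume also (H2). If $M$ point measurements grouped around $n$ stations give $t\le\eta$, then*
$$M/N\ge1+c\min(1,s/\ell)-C\nu^{-1/2}.$$

*(c) If a $\sigma$-spread network of order $k$ with $M$ readings gives $t\le\eta$, then*
$$M/N\ge1+c\min(1,k/\nu)^{(d+1)/2}-C\nu^{-1/2}.$$

**Proof:** We may suppose that $\nu$ is large. In (a) this is part of the assumption, and otherwise (b) and (c) follow from Proposition 2.1.

Put $F(r)=\int_{|\xi|>r}f$ and $\mu=\nu/b-d\ge\nu/2b$. By (H1), $\varphi(\tau r)\le\tau^{-\nu/b}\varphi(r)$ and $F(\tau r)\le\tau^{-\mu}F(r)$ for $\tau\ge1$ and $r\ge R/2$. Consequently

$$\eta\le CR^d\varphi(R)/\nu,\qquad\nu\le C\log(1/\eta). \tag{4.1}$$

(a) For small $\varepsilon$, take a cubic grid of period $2\pi$ with $n$ points per period, where $n$ is the least $d$-th power allowed in Theorem 2.2. Move its points as in that theorem to obtain $\Lambda$. There is a constant $C_0$ such that both $r$ and the exponent $C(B+n)(k+1)$ in (2.6) are at most $\varepsilon^{-C_0}(k+1)$. Choose $\varepsilon=\theta^{1/(C_0+3)}$, so that both are at most $\varepsilon^3\nu$.

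Put $h=r/((1+\varepsilon)R)$. By (4.1), $\nu\le C\theta RL$, so $h\le\varepsilon^3L$. We use the stations of $h\Lambda$ in $[-\varepsilon L,(1+\varepsilon)L]^d$. The number of readings is at most
$$nm_k\Big(\frac{(1+3\varepsilon)L}{2\pi h}\Big)^d=N\Big(\frac{(1+3\varepsilon)(1+\varepsilon)}{1-2\varepsilon}\Big)^d\le(1+C\varepsilon)N .$$
More than half of the stations lie in $A$. Their mutual distances are at least two thirds of the grid spacing, which is itself at least $s$. So the network is $\frac12$-spread.

Put $R'=(1+\varepsilon)R$. Since $\mu\ge4k$,
$$\int_{|\xi|>R'}(|\xi|/R')^{2k}f\le\frac\mu{\mu-2k}F(R')\le2(1+\varepsilon)^{-\mu}\eta .$$
In particular the required derivatives exist. Apply Theorem 2.5 to the field $Z(h\,\cdot)$, with $D=\varepsilon L/h$. For $x\in A$ it gives
$$\operatorname{Var}(\hat Z(x)-Z(x))\le e^{\varepsilon^3\nu}\big\{2(1+\varepsilon)^{-\nu/2b}\eta+e^{-c\varepsilon^2RL}\big\}.$$
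The first term is less than $\eta/2$, because $\varepsilon$ is small and $\varepsilon\nu\ge\varepsilon/\theta$ is large. So is the second, because $\varepsilon^3\nu+\log(2/\eta)\le C\theta RL$ and $\theta\le\varepsilon^3$.

(b) Put $a=\min(1,s/\ell)$. By Proposition 2.1 we have $R_M\ge R$, so we may suppose that $a\sqrt\nu$ is large. Apply Theorem 3.2 with $\lambda=b\ell$ and with $\delta$ a small constant times $a$. This is allowed since $\delta sR_M\ge ca^2\nu$.

If $R_M\le(1+\delta)R$, the theorem gives $t\ge v_d\delta R^d\varphi(R)$. Since $\delta\nu$ is large, this exceeds $\eta$ by (4.1). Hence $M/N=(R_M/R)^d\ge1+\delta$.

(c) Put $a=\min(1,k/\nu)$. As before, $R_M\ge R$ and we may suppose that $a^\kappa\sqrt\nu$ is large. Let $c_2\le1$ be the constant $c$ of Theorem 3.3, and put $\delta=c_2a/3b$ and $\varepsilon=c_2\delta^\kappa$. The theorem applies since $\delta^\kappa k\ge ca^{2\kappa}\nu$.

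Suppose that $R_M\le(1+\varepsilon)R$. Then $\varphi((1-\varepsilon)R_M)\ge\varphi(R)$. Also $(1+\delta)R_M\le(1+3\delta)R\le2R$, so (H1) gives
$$e^{c_2k}\varphi((1+\delta)R_M)\ge e^{c_2k-3\delta b\nu}\varphi(R)\ge\varphi(R).$$
Thus $t\ge\varepsilon R^d\varphi(R)$, which exceeds $\eta$ by (4.1). Hence $M/N\ge1+\varepsilon$. Q.E.D.

**Corollary 4.2:** *Consider any sequence of problems with $d$, $b$ and $\sigma$ fixed, satisfying (H1), in which $\nu\to\infty$ and $\chi\to0$.*

*(i) Under (H2), the accuracy $\eta$ can be reached by $(1+o(1))N$ measurements grouped around $n$ stations if and only if $s/\ell\to0$, that is, $n\nu^d/N\to\infty$.*

*(ii) With or without (H2), it can be reached by $\sigma$-spread networks of order $k$ with $(1+o(1))N$ readings if and only if $k/\nu\to0$.*

**Proof:** Statement (ii) follows from (a) and (c), and necessity in (i) follows from (b). For sufficiency in (i), take the least $k$ with $nm_k\ge2N$. Then $k\le C(N/n)^{1/d}\le CsR=o(\nu)$. The network in (a) eventually has at most $2N/m_k\le n$ stations. Replace its derivative readings by tight clusters. Q.E.D.

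We end by interpreting these results for three families of fields.

1. For the Matérn density, proportional to $(r_0^2+r^2)^{-p-d/2}$, both conditions hold with $b=5$ once $R\ge r_0$. Let the smoothness $p$ tend to infinity, with $\chi\to0$. Then $\nu$ is comparable to $p$, and grouping can be free of loss exactly when the mean number of measurements per station is $o(p^d)$. In the plane, the three measurements proposed by Cabannes then reduce the required number of stations asymptotically by the full factor 3.

2. For a density proportional to $\exp(-r^\alpha)$, $0<\alpha<1$, all the assumptions hold on a fixed cube as $\eta\to0$. Here $\nu=\alpha R^\alpha$, and the condition is $n/N^{1-\alpha}\to\infty$. For $\alpha=1$, which corresponds to the covariance $(1+|h|^2)^{-(d+1)/2}$, we need $L\to\infty$. The condition is then that the spacing tend to zero, however slowly.

3. For the Gaussian covariance $e^{-\beta|h|^2}$, (H1) holds but (H2) fails. As $\eta\to0$ we have $\nu\sim2\log(1/\eta)$ and $\ell\sim(\log(1/\eta)/\beta)^{1/2}$. If $L/\ell\to\infty$, spread networks of order $k$ can be fully efficient exactly when $k=o(\log(1/\eta))$. The stations may therefore move farther apart as the required accuracy increases.

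The estimate behind Theorem 4.1(a) also bears on existing networks. By Theorem 2.2, almost every periodic network with enough stations per period satisfies (2.6) for all orders $k$ and all spectral densities, with a single constant $B$. The stations can be fixed before either the covariance or the number of measurements per station is known.

Some questions remain open. The exponents in the upper and lower bounds of Theorem 4.1 do not match. For the Gaussian covariance we have not excluded efficient clusters of other shapes at spacings beyond $\ell$. The condition $\chi\to0$ leaves out exponential and Gaussian spectral densities on a fixed region. Finally, tight clusters amplify measurement error, which our model does not include.

## REFERENCES:

(1) Adcock, B., Gataric, M. and Hansen, A.C. (2017): Density theorems for nonuniform sampling of bandlimited functions using derivatives or bunched measurements. J. Fourier Anal. Appl. 23, 1311–1347.

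(2) Alexander, J. and Hirschowitz, A. (2000): An asymptotic vanishing theorem for generic unions of multiple points. Invent. Math. 140, 303–325.

(3) Bombieri, E. (1970): Algebraic values of meromorphic maps. Invent. Math. 10, 267–287.

(4) Cabannes, A. (1980): Application of best linear unbiased prediction to interpolation of random fields and to network design. Dept. of Mathematics, M.I.T., Technical Report 17.

(5) Crary, S. and Stormann, J. (2015): Four-point, 2D, free-ranging, IMSPE-optimal, twin-point designs. arXiv:1510.01685.

(6) Demailly, J.-P. (1992): Regularization of closed positive currents and intersection theory. J. Algebraic Geom. 1, 361–409.

(7) Draisma, J. (2008): A tropical approach to secant dimensions. J. Pure Appl. Algebra 212, 349–363.

(8) Gröchenig, K. and Razafinjatovo, H. (1996): On Landau's necessary density conditions for sampling and interpolation of band-limited functions. J. London Math. Soc. 54, 557–565.

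(9) Gröchenig, K., Romero, J.L. and Stöckler, J. (2020): Sharp results on sampling with derivatives in shift-invariant spaces and multi-window Gabor frames. Constr. Approx. 51, 1–25.

(10) Ito, A. (2014): Seshadri constants via toric degenerations. J. Reine Angew. Math. 695, 151–174.

(11) Landau, H.J. (1967): Necessary density conditions for sampling and interpolation of certain entire functions. Acta Math. 117, 37–52.

(12) Matei, B. and Meyer, Y. (2010): Simple quasicrystals are sets of stable sampling. Complex Var. Elliptic Equ. 55, 947–964.

(13) Morris, M.D., Mitchell, T.J. and Ylvisaker, D. (1993): Bayesian design and analysis of computer experiments: use of derivatives in surface prediction. Technometrics 35, 243–255.

(14) Nivoche, S. (2004): Proof of a conjecture of Zahariuta concerning a problem of Kolmogorov on the ε-entropy. Invent. Math. 158, 413–450.

(15) Ohsawa, T. (1988): On the extension of L² holomorphic functions II. Publ. Res. Inst. Math. Sci. 24, 265–275.

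(16) Ohsawa, T. and Takegoshi, K. (1987): On the extension of L² holomorphic functions. Math. Z. 195, 197–204.
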